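# The Price of Mean Field in an Ising Network: Worst-Case Bounds for Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynn and Lee showed how to allocate a budget of external field so as to maximize the mean-field (MF) magnetization of an Ising network. We ask how much exact magnetization this allocation can lose. For weighted, undirected ferromagnets on $n$ nodes with non-negative initial fields, the worst-case approximation ratio is $\Theta(n^{3/4})$ at the MF critical point $\beta_c$, and $\Theta(n)$ at every fixed $\beta/\beta_c>1$. It is still a power of $n$ at every fixed $\beta/\beta_c\in(0,1)$, even on trees, and we give upper and lower bounds on the exponent that agree asymptotically at both ends of this range. Finite-order corrections cannot remove the polynomial loss. It holds at every fixed $\beta/\beta_c>0$ for a class of local rules that includes uniformly initialized gradient ascent under the TAP, Plefka and Bethe approximations. In contrast, the uniform field never loses more than a factor $5\sqrt n$, and above $\beta_c$ this order is optimal among local rules.

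## 1 Introduction

Influence maximization asks where limited resources should be spent in order to sway a population [2]. Lynn and Lee [1] posed this question for opinions at equilibrium, modeled as Ising spins, with an external field as the resource. They replaced the magnetization by its mean-field approximation and gave conditions under which gradient ascent finds the MF optimal field. In their experiments this field was optimal for the exact model at very weak and very strong interactions. It lost some performance near the critical interaction strength $\beta_c$, where it still beat simple heuristics. They suggested that advanced mean-field methods would do better, and later supported this numerically for the TAP and third-order Plefka approximations [4].

The guarantee in [1] concerns the MF objective only. On the exact objective, the closest earlier results that we know are the small networks in [3] on which mean field selects the wrong node. That paper traces the high-temperature error to walks of length two that return to their start. The general theory addresses other questions: mean field bounds the magnetization from above [7], approximates the free energy additively [8], is accurate for weak couplings in a positive field [9], and can be computed quickly [10]. Exact influence has been studied when a few spins are pinned [5, 6], and Pei [11] recently bounded it by $O(\sqrt n)$ at the tree uniqueness threshold. None of these results determines the approximation ratio of the MF optimal field.

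We study that ratio for weighted, undirected ferromagnets with non-negative initial fields, and prove the following.

1. The worst-case ratio is $\Theta(n^{3/4})$ at $\beta_c$, and $\Theta(n)$ for fixed $\beta/\beta_c>1$ (Section 4).
2. For fixed $r=\beta/\beta_c<1$, it lies between two positive powers of $n$. Both exponents are asymptotic to $r^2/(2\log(1/r))$ as $r\to0$, and both are $\frac12-\Theta(\sqrt{1-r})$ as $r\to1$ (Section 5).
3. The uniform field has ratio at most $5\sqrt n$. Every rule that cannot detect long cycles has a polynomial worst-case ratio at each fixed $r>0$, and ratio $\Omega(\sqrt n)$ if $r>1$ (Section 6).
4. Along the way we obtain a converse to the classical mean-field bound, which may have other uses. For $r<1$ and non-negative fields, each exact local magnetization is at least its MF value at interaction strength $\beta/(1+r^2)$ (Section 3).

The main text gives proof sketches, and the appendices give complete proofs.

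## 2 The loss of an external field

A *network* is a symmetric matrix $J\in\mathbb R_{\ge0}^{n\times n}$ with zero diagonal. We absorb $\beta$ into the couplings, fields and budget. The critical point of [1] is the reciprocal of the spectral radius, so in these units
$$r:=\rho(J)=\beta/\beta_c .$$
In a field $g$, the Glauber dynamics has stationary law proportional to $\exp(\frac12\sigma^TJ\sigma+g^T\sigma)$ on $\{\pm1\}^n$. We write $\langle\cdot\rangle_g$ for its expectation and set
$$m_i=\langle\sigma_i\rangle_g,\qquad S=\sum_i\sigma_i,\qquad M(g)=\langle S\rangle_g .$$
An instance consists of a network, an initial field $b\ge0$ and a budget $H>0$. Its feasible fields are $\mathcal F_H=\{h\ge0:\sum_ih_i=H\}$.

**Definition 1.** (*Loss*) The loss of $h\in\mathcal F_H$ is $\max_{h'\in\mathcal F_H}M(b+h')/M(b+h)$.

**Notation.** Inequalities and scalar functions act on vectors entrywise. The all-ones vector is $\mathbf 1$, and $e_i$ is a coordinate vector. Positive constants $c,C$ may change from line to line. They, and the constants in asymptotic notation, may depend on $r$ and on the parameter $\ell$ of Section 6. Lower bounds are asserted for all sufficiently large $n$.

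### 2.1 The price of mean field

For $g\ge0$, let $y=y(J,g)$ be the largest solution of $y=\tanh(Jy+g)$, which is the limit of iterating the right side from $\mathbf 1$. The objective of [1] is $M^{MF}(g)=\sum_iy_i$. A field is *MF optimal* if it maximizes $M^{MF}(b+h)$ over $\mathcal F_H$.

**Definition 2.** (*Price of mean field*) $P_n(r)$ is the supremum of the loss of an MF optimal field, over all connected $n$-node networks with $\rho(J)=r$, all $b\ge0$ and all $H>0$.

Our examples compare two measures of a node's influence:
$$s_i=\sum_j\langle\sigma_i\sigma_j\rangle_0,\qquad u_i=\sum_jG_{ij},\quad\text{where }G=(I-J)^{-1}.$$
These are the exact and MF responses to a small field at $i$. The second is defined when $\rho(J)<1$.

## 3 The error in the self-consistency equations

An upper bound on the price requires a lower bound on the exact magnetization. Theorem 3 provides one by controlling how far the exact magnetizations are from solving the MF equations. Let $J^{(i)}$ be the network with node $i$ removed, and let $J_i$ be the vector of couplings from $i$ to the other nodes.

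**Theorem 3.** *For every network, field $g\ge0$ and node $i$,*
$$\operatorname{artanh}m_i\le g_i+(Jm)_i.\tag{1}$$
*If $r<1$, then also*
$$\operatorname{artanh}m_i\ge g_i+(Jm)_i-v_im_i,\qquad v_i:=J_i^T(I-J^{(i)})^{-1}J_i\le r^2.\tag{2}$$
*Consequently $m\le y(J,g)$ always, and $m\ge y\big(\frac J{1+r^2},\frac g{1+r^2}\big)$ when $r<1$.*

*Proof sketch.* Both $\operatorname{artanh}m_i$ and $(Jm)_i$ can be written in terms of the cumulant generating function of $J_i^T\sigma$ in the network $J^{(i)}$. We compare them using the four-copy method of Ellis and Monroe [13]. The remainder is a variance, which we bound by the inequality of Ding, Song and Sun [14].

*Remark.* The upper bound is classical and goes back to Thompson [7]. The correction in (2) has the form of the reaction term of Thouless, Anderson and Palmer [12]. It requires no bound on the row sums of $J$.

## 4 The price at and above the critical point

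Our lower bounds combine two components. A *decoy* has nodes whose influence mean field greatly overestimates. A *target* has a truly influential node that looks slightly less attractive. The MF optimal field then ignores the target.

**Theorem 4.**

*(a) $cn^{3/4}\le P_n(1)\le6n^{3/4}$. The lower bound uses $b=0$ and a small budget. With $b=0$ and $H=1$, there are connected networks with $r=1$ on which every MF optimal field has loss $\Omega(n^{3/4}/\log^3n)$.*

*(b) For fixed $r>1$, $cn\le P_n(r)\le3n$. The lower bound holds with $b=0$ and $H=1$.*

*Proof sketch.* At $r=1$, the cubic term of $\operatorname{artanh}$ bounds $\sum_iy_i^4$, and Hölder's inequality gives the exponent $3/4$. The matching target is a hub coupled to a nearly critical clique, whose total spin fluctuates on the Curie–Weiss scale $n^{3/4}$ [15]. For a unit budget, the decoy is the root of a binary tree whose leaves are attached to another such clique. In mean field the tree carries influence from its root to the clique, while in the exact model the root has influence $O(1)$.

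For $r>1$ the target is an ordered clique. Mean field treats it as already positive, although at equilibrium it is negative half of the time.

*Remark.* The examples use unequal weights. They concern the equilibrium objective of [1], which the dynamics may take exponentially long to reach when $r>1$.

## 5 A polynomial price at every high temperature

Below $\beta_c$ the MF map is a contraction, and Theorem 3 places the exact model between two MF models at comparable temperatures. One might therefore expect a bounded price. In fact a small error made at each step along a path compounds over paths of length $\log n$.

For $0<r<1$, define
$$\gamma_-(r)=\max_{d\in\mathbb N,\ d>4/r^2}\left\{\frac12-\frac{\operatorname{arcosh}\big(r+\frac12(1-r^2)\sqrt d\big)}{\log d}\right\},$$
$$\gamma_+(r)=\min\left\{\frac{\log(1+r^2)}{2\log(r+1/r)},\ \ \frac12-\frac{\operatorname{arcosh}(1/r)}{2\operatorname{arsinh}(r+1/r)}\right\}.$$

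**Theorem 5.** *For fixed $0<r<1$, we have $0<\gamma_-(r)\le\gamma_+(r)<\frac12$ and*
$$c\,\frac{n^{\gamma_-(r)}}{\log n}\le P_n(r)\le Cn^{\gamma_+(r)}.$$
*The lower bound holds on weighted trees with $b=0$ and $H=1$. Moreover,*
$$\gamma_\pm(r)\sim\frac{r^2}{2\log(1/r)}\quad(r\to0),\qquad \tfrac12-\gamma_\pm(r)=\Theta(\sqrt{1-r})\quad(r\to1),$$
*with absolute constants in the last relation.*

*Proof sketch.* Expand $M^{MF}$ as a sum over walks. By Theorem 3, walks of length $k$ are overcounted by at most a factor $(1+r^2)^{k+1}$, and the spectral radius limits the contribution of long walks. For the lower bound, attach a pendant node to every node of a $d$-ary tree. Mean field counts the echo from each pendant as new influence, so the error noticed in [3] is repeated at every level.

For example, at $r=0.9$ both exponents lie between $0.23$ and $0.34$. Together, Theorems 4 and 5 show that the exponent jumps on both sides of $\beta_c$: it tends to $1/2$ from below, equals $3/4$ at $\beta_c$, and equals $1$ above.

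## 6 The limits of local corrections

We now ask what could replace the MF optimal field. A first candidate ignores the network.

**Theorem 6.** *For every network, $b\ge0$ and $H>0$, the uniform field $(H/n)\mathbf 1$ has loss at most $5\sqrt n$.*

*Proof sketch.* If some feasible field moves $S$ a long way, then $S$ must have large fluctuations. Those fluctuations also produce a large response to a uniform field.

Thus the uniform field has a polynomially better worst case than the MF optimal field at each fixed $r\ge1$.

To treat more refined approximations together, we use a property they share. A partition of the nodes is *equitable* if, for each class and each weight, the number of edges of that weight from a node into that class depends only on the node's own class. The *girth* of a network is the length of its shortest cycle.

**Definition 7.** (*Local rule*) A rule assigns a feasible field, possibly at random, to each instance. It is *$\ell$-local* if, on connected networks of girth greater than $\ell$ with $b=0$, its expected field is constant on the classes of every equitable partition. For a randomized rule, the denominator in Definition 1 is replaced by its expectation.

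Synchronous MF, TAP and belief propagation updates preserve class-constant data. So do their linear-response equations and the projection onto $\mathcal F_H$. Gradient ascent under these approximations, with uniform initialization, is therefore local for any number of iterations.

The same holds for the Plefka expansion to any order $k\le\ell$. Its terms are sums over connected subgraphs with at most $k$ edges. When the girth exceeds $\ell$ these subgraphs are trees, and the list of such trees through a node, with their weights and classes, depends only on the node's class.

**Theorem 8.** *Fix $\ell\ge2$ and $r>0$, and let $b=0$ and $H=1$. There are connected weighted $n$-node networks with $\rho(J)=r$ on which every $\ell$-local rule has loss*

*(a) at least $n^\alpha$, for some $\alpha=\alpha(r,\ell)>0$;*

*(b) at least $c\sqrt n$, if $r>1$.*

*Since the uniform rule is local, the best worst-case loss of an $\ell$-local rule is $\Theta(\sqrt n)$ for every fixed $r>1$.*

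*Proof sketch.* A local rule treats a network and its covers alike. For (a) we build a tree of cycles whose double cover has polynomially larger influence, and hide one cover among many copies of the original. For (b) we hide an expander on about $\sqrt n$ nodes among regular graphs of bounded size.

*Remark.* The use of covers against local algorithms is due to Angluin [16], and double covers are also a standard tool for the Bethe approximation [17]. Theorem 8 is not a computational hardness result. It does not apply to methods that estimate the exact correlations by Monte Carlo [18].

## 7 Conclusions

For weighted undirected ferromagnets, the MF guarantee of [1] cannot be turned into a subpolynomial guarantee for the exact magnetization at any fixed $\beta/\beta_c>0$. No local correction achieves such a guarantee either. We have found the exact order of the price at and above $\beta_c$, and the best order attainable by local rules above $\beta_c$.

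We have not determined the exact exponent for a given $r<1$, or the best local rule for $r\le1$. It would also be useful to know the price on unweighted graphs, such as those in the experiments of [1].

## Appendix A: Preliminaries

### A.1 Correlation inequalities

We use three published results, valid for every network.

- **Griffiths** [19]. For $g\ge0$, expectations of products of spins are non-negative, and are non-decreasing in each coupling and field.
- **Fisher** [20]. The correlation $\langle\sigma_i\sigma_j\rangle_0$ is at most the sum, over self-avoiding paths from $i$ to $j$, of $\prod_e\tanh J_e$.
- **Ding–Song–Sun** [14, Corollary 1.3]. For every $g\in\mathbb R^n$, $\operatorname{Cov}_g(\sigma_i,\sigma_j)\le\langle\sigma_i\sigma_j\rangle_0$.

We also need a two-field form of the GHS inequality. The argument is that of Ellis and Monroe [13].

**Lemma 9.** *If $|g'|\le g$, then $\operatorname{Cov}_g(\sigma_j,\sigma_k)\le\operatorname{Cov}_{g'}(\sigma_j,\sigma_k)$ for all $j,k$.*

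*Proof.* Take independent samples $\sigma^1,\sigma^2$ in field $g$ and $\sigma^3,\sigma^4$ in field $g'$. Define
$$p^\pm=\tfrac12\big[(\sigma^1+\sigma^2)\pm(\sigma^3+\sigma^4)\big],\qquad q^\pm=\tfrac12\big[(\sigma^3-\sigma^4)\pm(\sigma^1-\sigma^2)\big].$$
This change of variables is orthogonal, so the joint weight is the exponential of
$$\sum_{z\in\{p^+,p^-,q^+,q^-\}}\tfrac12z^TJz+(g+g')^Tp^++(g-g')^Tp^-.$$
All coefficients here are non-negative.

At a single site, the 16 values of $(p^+,p^-,q^+,q^-)$ form two sets. The first consists of the eight vectors with one non-zero entry, equal to $\pm2$. The second is the group of eight sign vectors with product $1$. Every monomial has a non-negative sum over each set. Expanding the exponential therefore gives
$$0\le\langle q_j^+q_k^-\rangle=\tfrac12\big[\operatorname{Cov}_{g'}(\sigma_j,\sigma_k)-\operatorname{Cov}_g(\sigma_j,\sigma_k)\big].\qquad\square$$

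In particular, $t\mapsto M(b+th)$ is concave on $t\ge0$ when $b,h\ge0$, and
$$M(b+h)\le M(b)+\sum_ih_i\operatorname{Cov}_b(\sigma_i,S)\le M(b)+\sum_is_ih_i.\tag{3}$$
Griffiths' inequality and spin-flip symmetry give, respectively,
$$M(g)\ge\sum_i\tanh g_i\ge\tanh\Big(\sum_ig_i\Big)\quad(g\ge0),\qquad M(te_i)=s_i\tanh t.\tag{4}$$

### A.2 The largest steady-state

**Lemma 10.**

*(a) On $g\ge0$, $M^{MF}$ is non-decreasing and concave in $g$, and jointly continuous in $(J,g)$.*

*(b) Suppose $\rho(J)<1$. Then $M^{MF}(0)=0$, and $M^{MF}(g+h)\le M^{MF}(g)+\sum_iu_ih_i$ for $g,h\ge0$. For every node $o$ and $0\le x\le1$,*
$$M^{MF}(e_o)\ge xu_o-\frac{x^3}3\sum_iu_iG_{io}^3.\tag{5}$$

*Proof.* (a) Each iterate of the MF map from $\mathbf 1$ is non-negative, non-decreasing and concave in $g$. Hence so is the limit (compare [1, Theorem 4]).

Limits of steady-states are steady-states, which gives upper semicontinuity. For $0<\lambda<1$, we have $\tanh(\lambda Jy+g)>\lambda y$ on the support of $y$. Thus $\tanh(\lambda J'y+g')\ge\lambda y$ for all nearby non-negative $(J',g')$. Monotone iteration gives $y(J',g')\ge\lambda y$, which proves lower semicontinuity.

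(b) The MF map is a contraction in the Euclidean norm, so its fixed point is unique, and equals zero when $g=0$. The increment $\Delta=y(J,g+h)-y(J,g)\ge0$ satisfies $\Delta\le J\Delta+h$. Since $G\ge0$, we get $\Delta\le Gh$.

For (5), let $y=y(J,xe_o)$ and $z=Jy+xe_o$. Since $y\le z$, we have $z\le xGe_o$. The inequality $\tanh z\ge z-z^3/3$ gives
$$(I-J)y\ge xe_o-\tfrac13(xGe_o)^3.$$
Multiply by $\mathbf 1^TG$ and use monotonicity in the field. $\square$

We compute $G$ using equitable partitions. If the classes have sizes $n_a$, the restriction of $J$ to class-constant vectors has the symmetric *quotient matrix*
$$\hat J_{ab}=(n_an_b)^{-1/2}\sum_{i\in a,\,j\in b}J_{ij}.$$
Since $J\ge0$, the two matrices have the same spectral radius. When it is below $1$, put $\hat G=(I-\hat J)^{-1}$. Then
$$\sum_{j\in b}G_{ij}=\hat G_{ab}\sqrt{n_b/n_a}\qquad(i\in a).\tag{6}$$

### A.3 Decoys and targets

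**Lemma 11.** *Fix $H$ and let $b=0$. Suppose every MF optimal field of a non-zero network has loss greater than $\lambda$. Then the same holds for some connected network with the same nodes and spectral radius. If the first network is a forest, the second can be taken to be a tree.*

*Proof.* Join the components by a minimal set of edges of weight $\varepsilon$, and rescale to restore the spectral radius. The result converges to the original network as $\varepsilon\to0$. By Lemma 10(a), every limit point of its MF optimal fields is MF optimal for the original. The claim follows because $\mathcal F_H$ is compact and the loss is continuous in $(J,h)$. $\square$

Say that a network has *MF slope at most $u$* if $M^{MF}(g+\varepsilon e_i)\le M^{MF}(g)+u\varepsilon$ for all $g\ge0$, $\varepsilon>0$ and $i$.

**Lemma 12.** *Let $U,V>0$ and $s\ge2$. Suppose that:*

- *The network $\mathcal D$ has spectral radius below $1$, all its $u_i$ are at most $U$, and it has a node $o$ with $M^{MF}(e_o)\ge V$.*
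- *Every node of $\mathcal D$ with $u_i\ge V/2$ has $s_i\le s$.*
- *The network $\mathcal T$ has MF slope at most some $u<V/2$, and it has a node with $s_j\ge s^*$.*

*Let $r>0$ be at least both spectral radii, and let $n\ge\lceil2U/V\rceil|\mathcal D|+|\mathcal T|+2$. Then there is a connected $n$-node network with spectral radius $r$ on which, for $b=0$ and $H=1$, every MF optimal field has loss greater than $s^*/(2s)$. It can be taken to be a tree if $\mathcal D$ and $\mathcal T$ are trees.*

*Proof.* Take the disjoint union of $k=\lceil2U/V\rceil$ copies of $\mathcal D$, one copy of $\mathcal T$, one edge of weight $r$, and enough isolated nodes. Let $h$ be MF optimal.

Some copy of $\mathcal D$ receives total field at most $1/k$, so its MF magnetization is at most $U/k\le V/2$. Adding $e_o$ would raise this to at least $V$. By concavity, adding $\varepsilon e_o$ gains at least $\varepsilon V/2$ for $0<\varepsilon\le1$.

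It follows that $h$ vanishes on $\mathcal T$ and on every decoy node with $u_i<V/2$, since otherwise moving some field to $o$ would improve it. All remaining nodes have $s_i\le s$, so $M(h)\le s$ by (3). By (4), the optimum is at least $s^*\tanh1>s^*/2$. Now apply Lemma 11. $\square$

### A.4 Order in expanders

**Lemma 13.** *For each $r>1$ there is $\eta>0$ with the following property. If $K$ is large, and a $K$-node network has all row sums equal to $r$ and second largest eigenvalue at most $\eta$, then $\max_is_i\ge\eta K/2$.*

*Proof.* The relative entropy of a spin of mean $z$ with respect to a fair spin is $z^2/2+O(z^4)$. Apply the Gibbs variational principle to a product measure with a small mean $z$. This shows that the zero-field partition function is at least $2^Ke^{\kappa K}$, for some $\kappa=\kappa(r)>0$.

Put $\eta=\kappa/(r+1)$. If $S^2\le\eta K^2$, then
$$\tfrac12\sigma^TJ\sigma\le\tfrac12(rS^2/K+\eta K)\le\kappa K/2.$$
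This event therefore has probability at most $e^{-\kappa K/2}$. Hence $\sum_is_i=\langle S^2\rangle_0\ge\eta K^2/2$ for large $K$. $\square$

## Appendix B: Proofs

### B.1 Theorem 3

Let $\psi(t)$ be the log partition function of $J^{(i)}$ in the field $g+tJ_i$, with $g$ restricted to the nodes other than $i$. Set $w(t)=\frac12[\psi'(t)+\psi'(-t)]$. Conditioning on $\sigma_i$ gives
$$\operatorname{artanh}m_i=g_i+\frac{\psi(1)-\psi(-1)}2=g_i+\int_0^1w(t)\,dt,\tag{7}$$
$$(Jm)_i=\frac{1+m_i}2\psi'(1)+\frac{1-m_i}2\psi'(-1)=w(1)+\frac{m_i}2\int_{-1}^1\psi''(t)\,dt.\tag{8}$$

Here $\psi''(t)$ is the variance of $J_i^T\sigma$ in the field $g+tJ_i$. For $t\ge0$ we have $|g-tJ_i|\le g+tJ_i$, so Lemma 9 gives $\psi''(t)\le\psi''(-t)$. Thus $w$ is non-increasing on $[0,1]$, and (7) yields
$$g_i+w(1)\le\operatorname{artanh}m_i\le g_i+w(0).\tag{9}$$
By Griffiths' inequality, $w(0)=\psi'(0)\le(Jm)_i$. This proves (1), and monotone iteration from $m$ gives $m\le y(J,g)$.

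Now let $r<1$. Inequality (1) implies $m\le Gg$. Taking $g=\varepsilon e_k$ and letting $\varepsilon\to0$ gives $\langle\sigma_j\sigma_k\rangle_0\le G_{jk}$. Apply this to $J^{(i)}$ and use the Ding–Song–Sun inequality. We obtain $\psi''(t)\le v_i$ for every real $t$. Since $m_i\ge0$, (8) and (9) give the first inequality in (2).

For $r<\lambda\le1$, the matrix $\lambda I-J$ is positive definite. Its Schur complement at $i$ is therefore positive, so
$$\lambda>J_i^T(\lambda I-J^{(i)})^{-1}J_i=\sum_{k\ge0}\frac{J_i^T(J^{(i)})^kJ_i}{\lambda^{k+1}}\ge\frac{v_i}\lambda.$$
Letting $\lambda\downarrow r$ gives $v_i\le r^2$.

Finally, $m_i\le\operatorname{artanh}m_i$, so (2) implies
$$m\ge\tanh\frac{Jm+g}{1+r^2}.\tag{10}$$
Iterating the right side from $m$ gives a decreasing sequence. By contraction it converges to the unique steady-state of the rescaled system. $\square$

### B.2 Theorem 4

#### B.2.1 The upper bounds

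Let $h$ be MF optimal. If $H\le1$, then $M(b+h)\ge\max\{M(b),H\tanh1\}$. By (3), the loss is then at most
$$1+\max_is_i/\tanh1.\tag{11}$$
If $H\ge1$, the loss is at most $n/\tanh1$ by (4). Since $s_i\le n$, this proves $P_n(r)\le3n$.

Now let $r=1$ and $g\ge0$. Put $f=\tanh g$, $F=\sum_if_i$ and $z=\tanh(Jy)$. Then $y\le z+f$ and $0\le z,f\le\mathbf 1$. Hence
$$\sum_i\big(z_i^2+\tfrac23z_i^4\big)\le\sum_i(\operatorname{artanh}z_i)^2=\|Jy\|_2^2\le\|y\|_2^2\le\sum_iz_i^2+3F.$$
So $\sum_iz_i^4\le9F/2$. Hölder's inequality and $F\le n$ give
$$M^{MF}(g)\le n^{3/4}(9F/2)^{1/4}+F\le3n^{3/4}F^{1/4}.\tag{12}$$

Suppose $H\ge1$, and take $g=b+h$. By Theorem 3 and the MF optimality of $h$, the exact optimum is at most $M^{MF}(g)$. Also $M(g)\ge F\ge\tanh1$. The loss is therefore at most $3n^{3/4}(\tanh1)^{-3/4}<3.7\,n^{3/4}$.

Taking $g=e_i$ in (12) and using (4) shows in the same way that $s_i<3.7\,n^{3/4}$. For $H\le1$, (11) is thus at most $6n^{3/4}$.

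#### B.2.2 A critical target

**Lemma 14.** *For every $K\ge2$ there is a network $\mathcal T_K$ on $K+1$ nodes with spectral radius below $1$, MF slope at most $2K^{3/4}$, and a node with $s_j\ge K^{3/4}/8$.*

*Proof.* Let $\delta=K^{-1/2}$. Take a $K$-clique with weights $(1-\delta)/(K-1)$, and join a hub to all its nodes with weight $\varepsilon=K^{-3/4}/2$. With the hub listed first,
$$I-\hat J=\begin{pmatrix}1&-\sqrt\delta/2\\-\sqrt\delta/2&\delta\end{pmatrix},\qquad\hat G=\frac4{3\delta}\begin{pmatrix}\delta&\sqrt\delta/2\\\sqrt\delta/2&1\end{pmatrix}.$$
The first matrix is positive definite, so the spectral radius is below $1$. By (6), the two values of $u_i$ are $\frac43+\frac23K^{3/4}$ and $\frac43K^{1/2}+\frac23K^{-1/4}$. Both are at most $2K^{3/4}$.

Conditioning on the hub shows that its exact influence is $1+Km$, where $m$ is the local magnetization of the clique alone in the field $\varepsilon\mathbf 1$. In the clique, $v_i\le1/((K-1)\delta)\le2\delta$. Thus (2) gives
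$$\varepsilon\le(\operatorname{artanh}m-m)+3\delta m.$$
If $m\le K^{-1/4}/8$, the right side is at most $m^3+3\delta m\le(\frac1{512}+\frac38)K^{-3/4}<\varepsilon$. Hence $m>K^{-1/4}/8$. $\square$

#### B.2.3 The critical lower bound

Take $\mathcal T_{n-3}$, whose MF slope is at most $u=2n^{3/4}$, together with a disjoint edge of weight $1$. The spectral radius is $1$.

With field $x$ at both ends of the edge, each end has MF magnetization $Y(x)$, where $\operatorname{artanh}Y-Y=x$. Thus $Y(x)\sim(3x)^{1/3}$ as $x\to0$. Choose $x$ with $Y(x)>2ux$, and then choose $H\le1$ with $2Y(H)\le Y(x)$.

Under any feasible field, the edge has MF magnetization at most $Y(x)$. Adding $x$ at both ends gains at least $Y(x)$ at a cost of $2x$. By concavity, small additions gain at a rate greater than $u$.

Every MF optimal field is therefore supported on the edge, and has exact magnetization at most $2H$. The hub yields at least $(n-3)^{3/4}\tanh(H)/8$. Lemma 11 now gives $P_n(1)\ge cn^{3/4}$.

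#### B.2.4 The critical lower bound with unit budget

Let $L$ be large, and put $N=2^L$, $\delta=N^{-1/2}$ and $\eta=\sqrt\delta/2$. The decoy has three parts:

- a complete binary tree of depth $L$, with root $o$ and weights $2^{-3/2}$;
- an $N$-clique with equal weights and row sums $1-\delta$;
- a perfect matching of weight $\eta$ between the leaves and the clique.

The classes are the levels $0,\dots,L$ and the clique, denoted $*$.

*MF influence.* The quotient of the tree alone is a path with weights $1/2$. Its Green matrix is
$$\Gamma_{jk}=\frac{2(j+1)(L+1-k)}{L+2}\qquad(j\le k).$$
The Schur complement of $I-\hat J$ at $*$ is $\Delta=\delta-\eta^2\Gamma_{LL}\in[\delta/2,\delta]$. So the decoy has spectral radius below $1$, and
$$\hat G_{**}=\frac1\Delta,\qquad\hat G_{k*}=\frac{\eta\Gamma_{kL}}\Delta\le2N^{1/4},\qquad\hat G_{jk}=\Gamma_{jk}+\frac{\eta^2\Gamma_{jL}\Gamma_{kL}}\Delta\le\Gamma_{jk}+2.$$
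Also $\hat G_{0*}\ge N^{1/4}/(L+2)$, $\Gamma_{0k}\le2$ and $\Gamma_{jk}\le2(L+1)$. By (6), $u_o\ge N^{3/4}/(L+2)$, and the following bounds hold.

| Node $i$ | Upper bound on $u_i$ | Upper bound on $G_{io}$ |
|---|---|---|
| at level $k$ | $C2^{-k/2}N^{3/4}$ | $4\cdot2^{-k/2}$ |
| in the clique | $CN^{1/2}$ | $2N^{-1/4}$ |

Summing over all nodes gives $\sum_iu_iG_{io}^3\le CN^{3/4}$. Apply (5) with $x$ a small constant times $L^{-1/2}$. We may then take
$$U=CN^{3/4},\qquad V=cN^{3/4}L^{-3/2}$$
in Lemma 12. For large $L$, only nodes at levels $k\le L/2$ can have $u_i\ge V/2$.

*Exact influence.* Apply Fisher's bound to such a node. The paths of length $p\ge1$ that stay in the tree have total weight at most $3\cdot2^{p-1}2^{-3p/2}$. Together they contribute $O(1)$.

Any other path has three parts. It first follows a tree path of length at least $L/2$ to a leaf, and these paths have total weight $O(N^{-1/4})$. It then crosses a matching edge, of weight $O(N^{-1/4})$. Finally it continues from a clique node $j$, and all walks from $j$ have total weight $u_j=O(N^{1/2})$. The product is $O(1)$, so $s_i\le C$.

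*Assembly.* Take the target $\mathcal T_K$, with $K$ maximal subject to $2K^{3/4}<V/2$. Then $K=O(N)$ and $s^*\ge cV$. Lemma 12 requires at most $CNL^{3/2}$ nodes. Choose $L$ maximal so that this bound is at most $n$. The loss is at least $cV\ge cn^{3/4}(\log n)^{-21/8}$.

#### B.2.5 The lower bound above the critical point

Let the target be a clique on $\lfloor n/2\rfloor$ nodes, with equal weights and row sums $r>1$. By Lemma 13, $s^*\ge cn$.

Let $y_0>0$ solve $y_0=\tanh(ry_0)$. Strict concavity gives $r(1-y_0^2)<1$. In every non-negative field we have $y\ge y_0\mathbf 1$. Hence the increment $\Delta$ caused by adding $\varepsilon e_i$ satisfies
$$\Delta\le(1-y_0^2)(J\Delta+\varepsilon e_i).$$
Summing the coordinates shows that the MF slope is at most the constant $u=1/(1-r(1-y_0^2))$.

The decoy is a star with center $o$, $K$ leaves and weights $1/(2\sqrt K)$. Its spectral radius is $1/2$, and
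$$M^{MF}(e_o)\ge K\tanh\frac{\tanh1}{2\sqrt K}.$$
This exceeds $2u$ for a large constant $K$. Thus $U$, $V$ and $s=K+1$ are all constants, and Lemma 12 gives loss at least $cn$. $\square$

### B.3 Theorem 5

#### B.3.1 The upper bound

If $h$ is MF optimal, the exact optimum is at most $M^{MF}(b+h)$. It therefore suffices to show that $M^{MF}(g)\le Cn^{\gamma_+}M(g)$ for all $g\ge0$.

Write $M=M(g)$, $q=1+r^2$ and $x=Jy+g$. Let $D$ be diagonal with entries $\tanh(x_i)/x_i$, read as $1$ when $x_i=0$. Put $f=Dg$. Then $y=DJy+f$, so
$$M^{MF}(g)=\sum_{k\ge0}a_k,\qquad a_k=\mathbf 1^T(DJ)^kf\ge0.$$
Since $0\le Jm+g\le x$, concavity of $\tanh$ and (10) give $m\ge q^{-1}D(Jm+g)$. Iterating yields $M\ge\sum_kq^{-k-1}a_k$. Consequently
$$a_k\le2Mq^k,\qquad\|f\|_2\le a_0\le2M.\tag{13}$$

We will twice use the following estimate, obtained by splitting the sum where its two terms cross. For fixed $A>1>B>0$,
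$$\sum_{k\ge0}\min\{A^k,\sqrt n\,B^k\}\le Cn^{\log A/(2\log(A/B))}.\tag{14}$$

*First exponent.* Since $\|DJ\|_2\le r$, we have $a_k\le2M\sqrt n\,r^k$. Combine this with (13), and apply (14) with $A=q$ and $B=r$.

*Second exponent.* We use Chebyshev polynomials $T_k$, as in the decay estimates for matrix inverses in [21]. Put
$$W=D^{1/2}JD^{1/2},\qquad p=D^{1/2}\mathbf 1,\qquad p'=D^{1/2}Jf.$$
Then $W$ is symmetric, $\|W\|_2\le r$ and $p^TW^kp'=a_{k+1}$. Let $\zeta=e^{-\operatorname{arcosh}(1/r)}$ and $\kappa=e^{\operatorname{arsinh}(q/r)}$, so that $\kappa\zeta>1>\zeta$. The Fourier series of $(1-r\cos\phi)^{-1}$ gives
$$(I-W)^{-1}=\frac1{\sqrt{1-r^2}}\Big(I+2\sum_{k\ge1}\zeta^kT_k(W/r)\Big).$$

If $T_k(X)=\sum_jt_{kj}X^j$, then $\sum_j|t_{kj}|(q/r)^j=|T_k(\mathrm iq/r)|\le\kappa^k$. Also $\|T_k(W/r)\|_2\le1$. Together with (13), these two facts give
$$|p^TT_k(W/r)p'|\le4M\min\{\kappa^k,\sqrt n\}.$$
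Since $M^{MF}(g)=a_0+p^T(I-W)^{-1}p'$, the second exponent follows from (14) with $A=\kappa\zeta$ and $B=\zeta$.

#### B.3.2 The lower bound

Fix an integer $d>4/r^2$, and put $t=d^{-1/2}$ and $a=\sqrt{r(r-2t)}$. The decoy is a complete $d$-ary tree of depth $L$, with root $o$ and weights $1/d$. Each tree node also has one pendant neighbor, attached with weight $a$.

The quotient of the tree is a path matrix $Q$ with weights $t$. Each positive eigenvalue $\lambda$ of the full quotient satisfies $\lambda-a^2/\lambda\le\rho(Q)<2t$. Since $r-a^2/r=2t$, the decoy has spectral radius below $r$.

*MF influence.* We have $1-a^2-2t=(1-r)(1+r-2t)>0$. So we may define $\phi>0$ and $\Lambda$ by
$$\cosh\phi=\frac{1-a^2}{2t}=r+\tfrac12(1-r^2)\sqrt d,\qquad\Lambda=\sqrt d\,e^{-\phi}.$$
Since $te^\phi<1-a^2$,
$$1<\frac1{1-a^2}<\Lambda<\sqrt d.\tag{15}$$
Eliminating the pendants leaves the Green matrix $\Gamma=((1-a^2)I-Q)^{-1}$ on the levels. Its entries are
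$$\Gamma_{jk}=\frac{\sinh((j+1)\phi)\,\sinh((L+1-k)\phi)}{t\sinh\phi\,\sinh((L+2)\phi)}\qquad(j\le k).$$
Thus $\Gamma_{jk}\le Ce^{-\phi|j-k|}$ and $\Gamma_{0L}\ge ce^{-\phi L}$. A tree node at level $k$ has
$$u_i=(1+a)\sum_j\Gamma_{kj}d^{(j-k)/2},$$
and its pendant has MF influence $1+au_i$. Hence every $u_i$ is at most $U=C\Lambda^L$, while $u_o\ge c\Lambda^L$.

Moreover, $\sum_iG_{io}^3\le\|Ge_o\|_2^3\le(1-r)^{-3}$. Taking $x$ to be a small constant in (5) gives $M^{MF}(e_o)\ge V=c\Lambda^L$.

*Exact influence.* Apart from at most one pendant edge at each end, a path goes up $j$ levels and then down $j'\le L$ levels. For given $j$ and $j'$, these paths have total weight at most $d^{-j}$. Fisher's bound gives $s_i\le CL$ at every node.

*Assembly.* The target is a star with $K$ leaves and weights $r/\sqrt K$. Its spectral radius is $r$, so its MF slope is at most $\sqrt{K+1}/(1-r)$. Choose $K$ maximal so that this is below $V/2$. Then $K=O(d^L)$ by (15), and the center has exact influence at least $K\tanh(r/\sqrt K)\ge cV$.

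Lemma 12 gives a tree with loss at least $c\Lambda^L/L$ whenever $n\ge Cd^L$. Taking $L$ maximal, the loss is at least $cn^{\log\Lambda/\log d}/\log n$. The exponent equals $\frac12-\phi/\log d$. It is positive by (15) and tends to $0$ as $d\to\infty$, so its maximum over $d$ is attained. That maximum is $\gamma_-(r)$.

#### B.3.3 The exponents

The bounds just proved imply $\gamma_-\le\gamma_+$, and $\gamma_+<\frac12$ by its definition.

As $r\to0$, take $d=\lceil r^{-2}\log^2(1/r)\rceil$. Then $a^2\sim r^2$, so (15) gives $\gamma_-\ge(1-o(1))\,r^2/(2\log(1/r))$. The first expression in $\gamma_+$ has the same asymptotics.

As $r\to1$, take $d=16$. Then $\phi\sim\sqrt{6(1-r)}$, so $\frac12-\gamma_-=O(\sqrt{1-r})$. Since $\operatorname{arcosh}(1/r)\sim\sqrt{2(1-r)}$, the second expression in $\gamma_+$ gives $\frac12-\gamma_+=\Omega(\sqrt{1-r})$. $\square$

### B.4 Theorem 6

Let $\varepsilon=H/n$ and $\mu=M(b+\varepsilon\mathbf 1)$, and fix $h\in\mathcal F_H$. By (4), $\tanh H\le\mu\le n$.

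*The case $H\ge1$.* The law in field $b+h$ has density at most $e^{2H}$ with respect to the law in field $b$. By Jensen's inequality, for $t\ge\varepsilon$,
$$tM(b+h)\le2H+\log\langle e^{tS}\rangle_b=2H+\int_0^tM(b+t'\mathbf 1)\,dt'\le2H+\frac{t^2\mu}\varepsilon.$$
The last step uses monotonicity, together with the bound $M(b+t\mathbf 1)\le t\mu/\varepsilon$, which follows from concavity and $M(b)\ge0$. Taking $t=\varepsilon\sqrt{2n/\mu}$ gives $M(b+h)\le\sqrt{8n\mu}$. The loss is at most $\sqrt{8n/\tanh1}<5\sqrt n$.

*The case $H\le1$.* Let $v=\operatorname{Var}_b(S)$. For $0\le t\le\varepsilon$, the law in field $b+t\mathbf 1$ has density at least $e^{-2}$ with respect to the law in field $b$. Under this law the variance of $S$ is therefore at least $e^{-2}v$. Integrating over $t$ gives $\mu\ge e^{-2}\varepsilon v$.

Also $\mu\ge H\tanh1$, so
$$H^2v=nH\cdot\varepsilon v\le\frac{e^2n\mu^2}{\tanh1}.$$
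By (3) and the Cauchy–Schwarz inequality,
$$M(b+h)\le M(b)+H\sqrt v\le(1+3.2\sqrt n)\,\mu\le5\sqrt n\,\mu.\qquad\square$$

### B.5 Theorem 8

**Lemma 15.** *Suppose a network on $n_0$ nodes has girth greater than $\ell$, spectral radius at most $r$, and a node with $s_j\ge s^*$. Suppose it has an equitable partition in which the average of $s_i$ over each class is at most $\bar s$, where $\bar s\ge2$. Then for every $n\ge\ell(n_0+2)+1$ there is a connected $n$-node network with spectral radius $r$ on which, for $b=0$ and $H=1$, every $\ell$-local rule has loss at least $s^*/(2\bar s)$.*

*Proof.* Add a disjoint edge of weight $r$, whose two ends form a new class. Join a new apex to each of the $n_0+2$ nodes by its own path of $\ell$ edges. Attach leaves to the apex until there are $n$ nodes. Give the path edges and leaf edges weight $\varepsilon$, and rescale the network to have spectral radius $r$.

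The girth still exceeds $\ell$. The partition extends equitably: the apex is one class, its leaves are another, and path nodes are classified by their position and the class of their endpoint.

As $\varepsilon\to0$, the influences of the apex, leaves and path nodes tend to $1$, and the others tend to their former values. A local rule has class-constant expected field. By (3), its expected magnetization is therefore at most $\bar s+o(1)$. By (4), the optimum is at least $s^*\tanh1-o(1)$. Take $\varepsilon$ small. $\square$

#### B.5.1 A polynomial loss at every temperature

Set
$$w=\tfrac14\min\{r,1\},\qquad x=(\tanh w)^\ell\le\tfrac14,\qquad\tau=\frac{2x}{1+x^2},\qquad\tau'=\frac{x+x^3}{1+x^4}.$$
On cycles with weights $w$ and lengths $2\ell$ and $4\ell$, the zero-field correlations at distance $\ell$ are $\tau$ and $\tau'$, respectively. Fix $d$ so large that $\theta=\tanh(w/\sqrt d)$ satisfies $\theta\le x/2$ and $\Lambda:=d\theta\tau\ge1$.

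*The base network.* Replace each node of a complete $d$-ary tree of depth $L$ by a cycle of length $2\ell$ with weights $w$. Call two antipodal nodes of each cycle its *entry* and *exit*. Link the exit of each cycle to the entries of its children, with weight $w/\sqrt d$. The resulting network $\mathcal B$ has girth $2\ell$. The links form disjoint stars, so its spectral radius is at most $2w+w<r$.

Zero-field correlations multiply across cut vertices. Suppose the cycle of node $j$ lies $k\ge1$ levels below the last common ancestor of the cycles of $i$ and $j$. Then $\langle\sigma_i\sigma_j\rangle_0\le\theta^k\tau^{k-1}$. For a given $i$ and a given ancestor, there are at most $2\ell d^k$ such nodes $j$. Summing over ancestors gives
$$s_i\le(L+1)\frac{2\ell}\tau\sum_{k=0}^L\Lambda^k\le CL^2\Lambda^L\qquad(i\in\mathcal B).\tag{16}$$

*The double cover.* To form $\mathcal B'$, replace each cycle by a cycle of length $4\ell$ that wraps around it twice. Each new cycle has two entries and two exits, and every entry is at distance $\ell$ from both exits. Replace each link by a matching of two edges between the corresponding exits and entries. As a cover of $\mathcal B$, this network has the same spectral radius and girth at least $2\ell$.

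Fix an entry $o$ of the root cycle and an exit $j$ of a cycle at depth $L$. By Griffiths' inequality, we may bound their correlation from below by keeping only the chain of $L+1$ cycles that joins them. Write each link factor as a constant times $1+\theta\sigma\sigma'$, and expand with respect to the independent cycles. All terms are non-negative.

In the denominator, a term vanishes unless every cycle meets an even number of chosen links. Starting from the root, this forces each stage to use both of its links or neither. The denominator is thus at most $(1+\theta^2)^L$.

In the numerator, keep the $2^L$ terms that use exactly one link per stage. Each equals $\theta^L(\tau')^{L+1}$. Summing over the $2d^L$ choices of $j$ gives
$$s_o\ge2\tau'\left(\frac{2d\theta\tau'}{1+\theta^2}\right)^L=2\tau'\left(\frac{\Lambda(1+x^2)^2}{(1+x^4)(1+\theta^2)}\right)^L\ge c\Lambda^L(1+x^2)^L.\tag{17}$$
The last step uses $(1+x^4)(1+\theta^2)\le(1+x^2/4)^2\le1+x^2$.

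*Assembly.* Take $\mathcal B'$ together with $k=\lceil(1+x^2)^L\rceil$ copies of $\mathcal B$. Partition the nodes by their image in $\mathcal B$. This partition is equitable.

Let $s^*$ be the largest influence in $\mathcal B'$. By (16), each class average is at most $\bar s=CL^2\Lambda^L+2s^*/k$. By (17), $s^*/\bar s\ge c(1+x^2)^L/L^2$. The number of nodes is $O\big((d(1+x^2))^L\big)$. Taking $L$ maximal in Lemma 15 proves (a) for every
$$0<\alpha<\frac{\log(1+x^2)}{\log(d(1+x^2))}.$$

#### B.5.2 The optimal loss above the critical point

For fixed $d\ge3$ and even $K\to\infty$, a random $d$-regular graph on $K$ nodes has second eigenvalue at most $2\sqrt d$ with probability tending to $1$ [22]. It has girth greater than $\ell$ with probability bounded away from $0$ [23]. Graphs with both properties therefore exist for all large even $K$.

Choose $d$ with $2r/\sqrt d\le\eta$, where $\eta$ is given by Lemma 13. Take one such graph with $K=\Theta(\sqrt n)$ nodes. Add copies of a fixed one, on $K_0$ nodes, until the total size is $n_0=\Theta(n)$ with $\ell(n_0+2)+1\le n$. Give every edge weight $r/d$.

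The spectral radius is $r$, and the partition with a single class is equitable. An influence is at most the size of its component, so the average influence is at most $K_0+K^2/n_0=O(1)$. By Lemma 13, the large component has a node of influence $\Omega(\sqrt n)$. Lemma 15 proves (b), and Theorem 6 supplies the matching upper bound. $\square$
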